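# The Critical Exponent for Synchronization on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is synchronizing if its disagreement potential has no local minimizer outside the consensus manifold. For the sum of squared chordal distances on the Stiefel manifold $\mathsf{St}(p,n)$, all connected graphs are known to be synchronizing exactly when $p\le n-2$. This paper asks which other powers $s$ of the chordal distance can replace the square. For $2\le p\le n-2$, we show that all connected graphs are synchronizing if and only if
$$s\le\max_{0<t\le2}\min\Bigl\{1+\tfrac{2(n-p)}{t^2},\ n-p-\tfrac{(p-1)(2-t)^2}{2}\Bigr\}.$$
For $s\ge2$, the same inequality decides whether the gradient flow synchronizes almost globally on all connected graphs. If $2\le p\le n-3$, the critical exponent is strictly smaller than the bound $n-p$ imposed by homotopy.

## I. Introduction

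The designer of a consensus protocol has to choose how disagreement is penalized. Small powers of the distance are used for robustness to outliers [1]. Large powers direct the control effort to the worst links of the network. In a linear space, every power $s\ge1$ gives a convex potential. On a compact manifold, the choice can create local minimizers that trap the system. This paper determines when that happens on the compact, real Stiefel manifold.

The quadratic case is well understood. Markdahl, Thunberg, and Gonçalves showed that all connected graphs are synchronizing on spheres of dimension at least two [2], and on $\mathsf{St}(p,n)$ if $p\le\frac{2n}3-1$ [3], [4]. McRae and Boumal improved the condition to $p\le n-2$ [5]. This is optimal, since manifolds that are not simply connected support spurious minimizers [6]. Quadratic potentials with noisy measurements are studied in [5], [7]. Nonquadratic potentials have been treated on spheres [2], [8]. The problem formulation of [3] allows a general function of distance before it specializes to the square, but we know of no result on higher powers for $p\ge2$.

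For the square, topology is thus the only obstruction. This suggests an answer for other powers. The first nontrivial homotopy group of $\mathsf{St}(p,n)$ has degree $n-p$, which rules out $s>n-p$. We show that this bound is sharp for spheres and for $p=n-2$, but for no pair with $2\le p\le n-3$. The true threshold is an algebraic number, which we find for all these pairs. For example, the quartic potential synchronizes all connected graphs on $\mathsf{St}(66,71)$ but not on $\mathsf{St}(67,72)$, although both manifolds are $4$-connected.

Sufficiency is proved by averaging the Hessian over perturbations that are common to all agents, as in [2]–[5]. That idea also has a long history in the theory of minimal currents and of harmonic and $s$-harmonic maps [9]–[11]. The perturbations of [3] and [5] are the members $t=1$ and $t=2$ of the family used here, and for $2\le p\le n-3$ the best member lies strictly between them. Most of our work goes into necessity, where all perturbations of all agents must be controlled. The counterexamples spread the agents over the whole manifold. Their analysis is modeled on Smith's spectral approach to the stability of identity maps [12].

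## II. Problem Formulation

### A. Preliminaries

We use the Frobenius inner product and norm. Let $1\le p<n$ and
$$\mathcal M=\mathsf{St}(p,n)=\{X\in\mathbb R^{n\times p}\mid X^\top X=I\},\qquad q=n-p.$$
The tangent space at $X$ is the orthogonal sum of a horizontal and a vertical space, with projections
$$\Pi^h_X\Gamma=(I-XX^\top)\Gamma,\qquad \Pi^v_X\Gamma=X\operatorname{skew}(X^\top\Gamma).$$
Put $\Pi_X=\Pi_X^h+\Pi_X^v$. Geodesics satisfy $\ddot X=-X\dot X^\top\dot X$ [13]. The group $\mathsf G=\mathsf O(n)\times\mathsf O(p)$ acts isometrically by $X\mapsto RXP^\top$. Its infinitesimal generators form the space
$$\mathcal K=\{X\mapsto\Omega X+X\Xi\mid \Omega\in\mathsf{so}(n),\ \Xi\in\mathsf{so}(p)\}.$$

### B. Distributed Control Design

Let $(\mathcal V,\mathcal E)$ be a finite undirected graph on $N$ agents, with weights $a_{ij}=a_{ji}>0$ on its edges. For $s>0$, define
$$U_s=\frac1s\sum_{\{i,j\}\in\mathcal E}a_{ij}\|S_i-S_j\|^s,\qquad (S_i)_{i=1}^N\in\mathcal M^N.$$
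If $s\ge2$, then $U_s$ is $C^2$ and its gradient descent flow is the distributed protocol
$$\dot S_i=\Pi_{S_i}\sum_{j\in\mathcal N_i}a_{ij}\|S_i-S_j\|^{s-2}S_j.\tag{1}$$
The consensus manifold is $\mathcal C=\{S_1=\dots=S_N\}$.

### C. Synchronizing Graphs

**Definition 1.** A weighted graph is *$s$-synchronizing* on $\mathcal M$ if all local minimizers of $U_s$ belong to $\mathcal C$.

**Definition 2.** The set $\mathcal C$ is *almost globally asymptotically stable* (AGAS) if it is stable under (1) and attracts all initial conditions outside a set of measure zero.

**Example 3.** All connected graphs are $2$-synchronizing if and only if $q\ge2$ [5], [6].

**Example 4.** On the sphere $\mathsf{St}(1,n)$, the paper [2] admits gains that satisfy a differential inequality. For power potentials it amounts to $s\le n-1$. The case $p=1$ of Theorem 5(i) is therefore essentially known.

### D. Problem Statement

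We seek the triples $(p,n,s)$ for which all connected graphs are $s$-synchronizing on $\mathsf{St}(p,n)$. The answer below covers every triple except those with $p=n-1\ge3$ and $s\le1$.

## III. Main Result

Define $s_*=q$ if $p=1$, and
$$s_*=\max_{0<t\le2}\min\Bigl\{1+\frac{2q}{t^2},\ q-\frac{(p-1)(2-t)^2}2\Bigr\}\qquad\text{if }p\ge2.\tag{2}$$

**Theorem 5.** *Let $1\le p<n$ and $s>0$. If $p=n-1\ge3$, assume that $s>1$.*

*(i) If $s\le s_*$, then every connected graph with positive weights is $s$-synchronizing. If also $s\ge2$, then $\mathcal C$ is AGAS.*

*(ii) If $s>s_*$, then some connected graph with all weights equal to $1$ is not $s$-synchronizing. If also $s\ge2$, then $\mathcal C$ is not AGAS for that graph.*

*Proof.* We give an outline here and the details in Sections III-A to III-G. Section III-A computes the trace of the Hessian over a family of common perturbations. Section III-B shows that the trace is negative outside $\mathcal C$, which gives (i). Section III-C proves (ii) for $s>q$. This settles $p=1$ and $q=1$, where $s_*=q$.

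In the remaining cases, we place one agent at every point of $\mathcal M$ and connect two kinds of nearby pairs, those for which the trace estimate is asymptotically exact. Sections III-D and III-E show that a suitable mixture of the two has a Hessian that is positive modulo symmetry. Section III-F replaces this network by a finite one, and Section III-G removes the weights. ∎

**Remark 6.** Let $p,q\ge2$. The first entry in (2) decreases on $(0,2]$ and the second increases. They meet at a unique $t_*\in(\sqrt2,2]$, and $t_*=2$ only if $q=2$. Hence $s_*=2$ if $q=2$, whereas
$$1+\tfrac q2<s_*<q\qquad\text{if }q\ge3.$$
On $\mathsf{St}(2,5)$ we get $s_*\approx2.968$. For fixed $q$ and $p\to\infty$, $s_*$ tends to $1+q/2$. For fixed $p$ and $q\to\infty$, we have $s_*=q-(3-2\sqrt2)(p-1)+o(1)$. For $q=5$, the inequality $4\le s_*$ reads $p-1\le33+6\sqrt{30}$, that is, $p\le66$.

### A. The Intrinsic Hessian

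For distinct $X,Y\in\mathcal M$, put $d=\|X-Y\|$, $Z=X^\top Y$, and
$$H=I-\operatorname{sym}Z,\qquad A=\operatorname{skew}Z,\qquad C=I-\tfrac12(Z^\top Z+ZZ^\top).$$
Then $H=\frac12(X-Y)^\top(X-Y)\succeq0$ has trace $\delta=d^2/2$. Moreover, $C\succeq0$ since $Z$ is a contraction. Expanding $Z=I-H+A$ gives
$$C=2H-H^2-A^\top A,\qquad 2\delta=\operatorname{tr}C+\|H\|^2+\|A\|^2.\tag{3}$$

Move $X$ and $Y$ along geodesics with velocities $\xi$ and $\zeta$. The second derivative of $d^s/s$ is $d^{s-2}b$, where
$$b(X,Y;\xi,\zeta)=\|\xi-\zeta\|^2-\langle H,\xi^\top\xi+\zeta^\top\zeta\rangle+(s-2)\frac{\langle X-Y,\xi-\zeta\rangle^2}{d^2}.\tag{4}$$
For $t\in\mathbb R$, let $T_X=\Pi_X^h+t\Pi_X^v$ and
$$\Theta_t(X,Y)=\sum_\Gamma b(X,Y;T_X\Gamma,T_Y\Gamma),$$
where $\Gamma$ runs through an orthonormal basis of $\mathbb R^{n\times p}$.

**Lemma 7.** *For all $s$ and $t$,*
$$\begin{aligned}\Theta_t={}&\Bigl(2-q+\tfrac{(p-1)(2-t)^2}2\Bigr)\operatorname{tr}C+\Bigl(\tfrac{t^2}2-q\Bigr)\bigl(\|A\|^2+\|H\|^2\bigr)-\tfrac{t^2}2\delta^2\\&+\frac{s-2}\delta\,\langle H,\,C+t^2A^\top A\rangle.\end{aligned}\tag{5}$$

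*Proof.* Put $c=t/2$. Then $T_X=I-(1-c)F_X-cF'_X$, where $F_X\Gamma=XX^\top\Gamma$ and $F'_X\Gamma=X\Gamma^\top X$ are self-adjoint. Their products have traces
$$\operatorname{tr}F_XF_Y=p\|Z\|^2,\qquad\operatorname{tr}F_XF'_Y=\|Z\|^2,\qquad\operatorname{tr}F'_XF'_Y=(\operatorname{tr}Z)^2.$$
Since $\|Z\|^2=p-\operatorname{tr}C$ and $\operatorname{tr}Z=p-\delta$, the first term of (4) sums to
$$2\bigl((1-c)^2p+2c(1-c)\bigr)\operatorname{tr}C+2c^2\delta(2p-\delta).$$
Next, $\sum_\Gamma(T_X\Gamma)^\top T_X\Gamma=(q+2c^2(p-1))I$, so the second term sums to $-2\delta(q+2c^2(p-1))$. Adding the two and using (3) gives the first line of (5).

For the third term, $\langle X-Y,T_X\Gamma-T_Y\Gamma\rangle=-\langle W,\Gamma\rangle$, where
$$W=T_XY+T_YX=X\bigl(H+(t-1)A\bigr)+Y\bigl(H-(t-1)A\bigr).$$
Substituting $X^\top Y=I-H+A$ and using (3), we find
$$\|W\|^2=4\|H\|^2-2\operatorname{tr}H^3+2(t^2-1)\langle H,A^\top A\rangle=2\langle H,C+t^2A^\top A\rangle.$$
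Division by $d^2=2\delta$ gives the second line. ∎

For $s=2$ and $t=1$, $\Theta_t/2$ is the objective function of the nonlinear program in [3].

### B. Subcritical Exponents

Introduce
$$g_h(t)=s-q+\tfrac12(p-1)(2-t)^2,\qquad g_v(t)=\tfrac12(s-1)t^2-q.$$
Since $H,C\succeq0$, we have $\|H\|\le\delta$ and $\langle H,C\rangle\le\delta\operatorname{tr}C$. The nonzero singular values of a skew-symmetric matrix come in pairs, so $\langle H,A^\top A\rangle\le\frac12\delta\|A\|^2$. For $s\ge2$, Lemma 7 therefore gives
$$\Theta_t\le g_h(t)\operatorname{tr}C+g_v(t)\|A\|^2-q\|H\|^2.\tag{6}$$

**Lemma 8.** *Under the assumptions of Theorem 5(i), there is a $t$ such that $\Theta_t(X,Y)<0$ for all $X\ne Y$.*

*Proof.* By (5), $\Theta_t$ is nondecreasing in $s$, so we may take $s=s_*$. If $p,q\ge2$, then $s_*\ge2$ and $g_h(t_*)=g_v(t_*)=0$, so (6) applies. If $p=1$, then (5) reduces to $(s-q)C-q\delta^2=-q\delta^2$.

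Only $(p,n)=(2,3)$ remains, where $s_*=1$. Here $Z$ is the leading $2\times2$ block of a rotation with angle $\varphi$ and unit axis $w$. Put $x=1-\cos\varphi$ and $u=w_3^2$. By Rodrigues' formula, $H$ has eigenvalues $x$ and $xu$, and $A^\top A=x(2-x)uI$. Hence
$$\Theta_2=2\delta-2\delta^2-\frac{\langle H,2H-H^2+3A^\top A\rangle}\delta=-xu\Bigl(6-\frac4{1+u}\Bigr)-\delta^2<0.\qquad∎$$

*Proof of Theorem 5(i).* Take a configuration outside $\mathcal C$, and move each $S_i$ along the geodesic with velocity $T_{S_i}\Gamma$. Agents that coincide stay together, so $U_s$ is smooth along this curve near its starting point. The sum over $\Gamma$ of the second derivatives is
$$\sum_{\{i,j\}\in\mathcal E,\ S_i\ne S_j}a_{ij}\|S_i-S_j\|^{s-2}\,\Theta_t(S_i,S_j).$$
The sum is nonempty by connectedness and negative by Lemma 8. The configuration is thus not a local minimizer.

Let $s\ge2$. The set $\mathcal C$ is stable, since it is the zero set of the Lyapunov function $U_s$. The function $U_s$ is definable in the real exponential field, which is o-minimal [14]. It therefore satisfies the Kurdyka–Łojasiewicz inequality, and each trajectory of (1) converges to a single critical point [15].

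At a critical point outside $\mathcal C$, the Hessian has a negative eigenvalue. Apply the center-stable manifold theorem [16, Theorem III.7] to the time-one map, which is a $C^1$ diffeomorphism. It gives a neighborhood such that all orbits that remain there lie on a submanifold of positive codimension. Countably many such neighborhoods cover the critical points outside $\mathcal C$. The initial conditions that do not converge to $\mathcal C$ thus lie in countably many preimages of null sets. ∎

**Remark 9.** For $q\ge2$, the conclusion on minimizers extends to $\sum f_{ij}(\|S_i-S_j\|)$ whenever $f_{ij}$ is $C^2$, $f_{ij}'>0$, and $rf_{ij}''(r)\le(s_*-1)f_{ij}'(r)$ for $r>0$. An edge then contributes $(f_{ij}'(d)/d)\,b$, with $s$ replaced by $1+df_{ij}''(d)/f_{ij}'(d)\le s_*$.

### C. The Topological Obstruction

Let $s>q$. The following argument is a higher-dimensional version of that in [6]; see [17] for the continuum analogue. The map $\phi:\mathsf S^q\to\mathcal M$ that fixes $p-1$ columns and varies the remaining one is not null-homotopic [18, §25]. Triangulate $\mathsf S^q$ with mesh $O(1/r)$ and $O(r^q)$ edges. Take the $1$-skeleton as the graph, with unit weights. The restriction of $\phi$ to the vertices has energy $O(r^{q-s})$, which tends to zero as $r\to\infty$.

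Choose $\varepsilon>0$, independently of $r$, so that the piecewise affine extension of any configuration with $U_s\le\varepsilon$ stays in a tubular neighborhood of $\mathcal M$. Projection onto $\mathcal M$ gives a map $\mathsf S^q\to\mathcal M$ whose homotopy class is locally constant on $\{U_s\le\varepsilon\}$.

The configurations with nontrivial class form a compact set that is disjoint from $\mathcal C$ and relatively open in $\{U_s\le\varepsilon\}$. For large $r$, this set contains the restriction of $\phi$, with energy below $\varepsilon$. A minimizer of $U_s$ over the set is therefore a local minimizer on $\mathcal M^N$. If $s\ge2$, the set is forward invariant and has nonempty interior, so $\mathcal C$ is not AGAS.

### D. Invariant Networks

From now on, $p,q\ge2$ and $s>s_*\ge2$. Let $dX$ be the invariant probability measure on $\mathcal M$, and let $\mathcal X$ be the space of square integrable tangent fields. Norms and inner products of fields are those of $L^2$. We use basic representation theory of compact groups [19].

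The group $\mathsf G$ acts on $\mathcal X$. The isotypic components are finite-dimensional and consist of smooth fields. The stabilizer of $E=[I\ 0]^\top$ is isomorphic to $\mathsf O(p)\times\mathsf O(q)$. It splits $\mathbb R^{n\times p}$ into four inequivalent, absolutely irreducible parts: the scalar, traceless symmetric, and skew-symmetric upper blocks, and the lower block. The last two are the vertical and horizontal spaces. By Frobenius reciprocity, the isotypic component of type $\mathbb R^{n\times p}$ in $\mathcal X$ is
$$\mathcal X_1=\{X\mapsto\Pi^h_X\Gamma+\Pi^v_X\Gamma'\mid\Gamma,\Gamma'\in\mathbb R^{n\times p}\}.$$
Fields orthogonal to $\mathcal X_1$ have mean zero, since $\langle\xi,\Pi\Gamma\rangle=\langle\int\xi\,dX,\Gamma\rangle$.

An *invariant network* is a finite positive measure $\nu$ on $\mathcal M^2$ that is invariant under $\mathsf G$ and under exchange of the factors, and has no mass on the diagonal. Write $\nu=dX\,\nu_X(dY)$ and
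$$L_\nu f(X)=\int(f(X)-f(Y))\,\nu_X(dY).$$
The stabilizer of $X$ fixes only multiples of $X$. Hence
$$\int(X-Y)\,\nu_X(dY)=\lambda_\nu X,\qquad 2p\lambda_\nu=\int d^2\,d\nu.\tag{7}$$
In particular, $\int H\,\nu_X(dY)=\lambda_\nu I$. The form $Q_\nu(\xi)=\int b(X,Y;\xi(X),\xi(Y))\,d\nu$ therefore equals
$$Q_\nu(\xi)=2\langle\xi,(L_\nu-\lambda_\nu)\xi\rangle+(s-2)\int\frac{\langle X-Y,\xi(X)-\xi(Y)\rangle^2}{d^2}\,d\nu,\tag{8}$$
where $L_\nu$ acts entrywise.

This form is bounded and invariant, so distinct isotypic components are $Q_\nu$-orthogonal. Its kernel contains $\mathcal K$. Indeed, a field in $\mathcal K$ is annihilated by $L_\nu-\lambda_\nu$ because of (7), and it makes the numerator in (8) vanish identically.

We need two more facts. Put $J_{kl}=e_le_k^\top-e_ke_l^\top$. Lift functions on $\mathcal M$ to $\mathsf O(n)$ through $X=RE$, and let $\partial_{kl}$ differentiate along $Re^{\theta J_{kl}}$. Define
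$$\Delta_h=-\sum_{k\le p<l}\partial_{kl}^2,\qquad\Delta_v=-\sum_{k<l\le p}\partial_{kl}^2,\qquad\Delta=\Delta_h+\Delta_v.$$
These operators act on functions on $\mathcal M$, and commute with each other and with $\mathsf G$. The operator $\Delta$ is the Casimir operator of $\mathsf{SO}(n)$, with eigenvalue $\sum_i\mu_i(\mu_i+n-2i)$ for the highest weight $\mu$. Its eigenvalues on $\mathcal M$ are thus $0$ on constants, $n-1$ on linear functions of $X$, and at least $n$ otherwise.

**Lemma 10.** *On functions with mean zero, $\Delta_h\ge q$.*

*Proof.* Consider a joint eigenspace of $\Delta$ and $\Delta_h$ other than the constants. It is invariant under $\mathsf O(p)$. If $\mathsf O(p)$ acts trivially on it, then $\Delta_v=0$ and $\Delta_h=\Delta\ge n-1\ge q$ there.

Otherwise, the sign change of the first column acts nontrivially, because its conjugates generate $\mathsf O(p)$. The eigenspace then contains some $f\ne0$ that is odd in the first column. With the other columns fixed, the first one ranges over a unit sphere $\mathsf S^q$, on which $f$ has mean zero. The Poincaré inequality on that sphere gives
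$$\langle f,\Delta_hf\rangle\ge\sum_{l>p}\|\partial_{1l}f\|^2\ge q\|f\|^2.\qquad∎$$

**Lemma 11.** *A tangent field that is linear in $X$ belongs to $\mathcal K$.*

*Proof.* Write its $k$th column as $\sum_lM_{kl}x_l$, where $x_l$ are the columns of $X$. Tangency gives $\sum_lx_k^\top M_{kl}x_l=0$. Changing signs of columns shows that each term vanishes. So $M_{kk}$ is skew-symmetric and $M_{kl}=c_{kl}I$ for $l\ne k$. The remaining tangency conditions are
$$c_{kl}+c_{lk}+x_l^\top(M_{kk}-M_{ll})x_k=0.$$
Another sign change gives $c_{kl}=-c_{lk}$ and $M_{kk}=M_{ll}$. ∎

### E. The Quadratic Form

Let $\nu_h^\theta$ and $\nu_v^\theta$ be the invariant measures on the $\mathsf G$-orbits of $(E,e^{\theta J_{1,p+1}}E)$ and $(E,e^{\theta J_{12}}E)$, each normalized by $\int d^2\,d\nu=1$. Both are invariant under exchange, since a reflection in the stabilizer of $E$ reverses the sign of $\theta$.

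For the first pair, $A=0$, and $H$ and $C$ have the same one-dimensional range. For the second, $C=0$, and $H$ and $A^\top A$ are multiples of the same projection of rank two. Hence (5) gives
$$\int\Theta_t\,d\nu_h^\theta\to g_h(t),\qquad\int\Theta_t\,d\nu_v^\theta\to g_v(t)\qquad\text{as }\theta\to0.\tag{9}$$

**Lemma 12.** *There is a $\rho\in(0,\frac{p-1}q]$ such that $g_h(t)+\rho g_v(t)>0$ for all real $t$.*

*Proof.* Put $\rho_*=t_*(2-t_*)(p-1)/(2q)$, which lies in $[0,\frac{p-1}{2q}]$. For the exponent $s_*=1+2q/t_*^2$, the strictly convex quadratic $g_h+\rho_*g_v$ vanishes at $t_*$. So does its derivative $-(p-1)(2-t)+\rho_*(s_*-1)t$. The quadratic is thus nonnegative. Raising the exponent to $s$ adds at least $s-s_*$. Any $\rho$ slightly larger than $\rho_*$ will do. ∎

Let $\nu^\theta=\nu_h^\theta+\rho\nu_v^\theta$. For smooth $\xi$, the limit $Q_0(\xi)=\lim_{\theta\to0}Q_{\nu^\theta}(\xi)$ exists by Taylor's theorem.

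**Lemma 13.** *There is a $\gamma>0$ such that $Q_0(\xi)\ge4\gamma\|\xi\|^2$ for all smooth $\xi\perp\mathcal K$.*

*Proof.* The element $(-I,I)\in\mathsf G$ acts as $-1$ on $\mathcal X_1$ and as $1$ on $\mathcal K$, so $\mathcal X_1\perp\mathcal K$. Since $\mathcal X_1$ is an isotypic component, we may treat $\mathcal X_1$ and $\mathcal Y=(\mathcal X_1\oplus\mathcal K)^\perp$ separately.

The representation $\mathbb R^{n\times p}$ of $\mathsf G$ is absolutely irreducible. On $\mathcal X_1\cong\mathbb R^{n\times p}\otimes\mathbb R^2$, the form $Q_0$ is therefore the Frobenius product tensored with a quadratic form on $\mathbb R^2$. By (9), the latter takes the value $(g_h(t)+\rho g_v(t))/(np)$ at $(1,t)$. This polynomial is positive and has a positive $t^2$-coefficient. Hence $Q_0$ is positive definite on $\mathcal X_1$.

The horizontal and vertical spaces are irreducible, so averaging a squared directional derivative over an orbit of unit vectors gives its average over an orthonormal basis. The horizontal vectors $J_{kl}E$ have length $1$, and the vertical ones have length $\sqrt2$. Thus, for smooth $f$,
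$$2\langle f,L_{\nu_h^\theta}f\rangle\to\frac{\langle f,\Delta_hf\rangle}{pq},\qquad 2\langle f,L_{\nu_v^\theta}f\rangle\to\frac{\langle f,\Delta_vf\rangle}{p(p-1)}.$$
Also, $2\lambda_{\nu^\theta}=(1+\rho)/p$. Put $\beta=\rho q/(p-1)\in(0,1]$ and drop the nonnegative last term of (8). This gives
$$pq\,Q_0(\xi)\ge(1-\beta)\langle\xi,(\Delta_h-q)\xi\rangle+\beta\langle\xi,(\Delta-n+1)\xi\rangle.$$

Let $\xi\in\mathcal Y$, so that $\xi$ has mean zero. The first term is nonnegative by Lemma 10. The second is at least $\beta(\|\xi\|^2-\|\xi_{\rm lin}\|^2)$, where $\xi_{\rm lin}$ is the entrywise projection onto linear functions. This projection has finite rank, so its norm on $\mathcal Y$ is attained. The norm is less than $1$ by Lemma 11. ∎

The convergence of $Q_{\nu^\theta}$ is not uniform in $\xi$. We control rapidly oscillating fields by adding a few more edges.

**Lemma 14.** *There is an invariant network $\nu=d^2k(X,Y)\,dX\,dY$, with $k$ a strictly positive polynomial on $\mathcal M^2$, such that $Q_\nu(\xi)\ge\gamma\|\xi\|^2$ for all $\xi\perp\mathcal K$.*

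*Proof.* Let $\pi^\theta$ be the invariant network whose density is $1/\theta$ times the kernel of $e^{-\theta\Delta}$. Then $L_{\pi^\theta}=(I-e^{-\theta\Delta})/\theta$ and $\lambda_{\pi^\theta}\le n-1$. Put $\eta=\gamma/(2n-2)$. By (8), all fields satisfy
$$Q_{\eta\pi^\theta}(\xi)\ge-\gamma\|\xi\|^2,\qquad Q_{\nu^\theta}(\xi)\ge-2\lambda_{\nu^\theta}\|\xi\|^2=-\tfrac{1+\rho}p\|\xi\|^2.$$

Choose $\Lambda\ge n$ with $\eta\Lambda\ge(1+\rho)/p+3\gamma$. The matrix-valued functions whose entries lie in the eigenspaces of $\Delta$ with eigenvalue at most $\Lambda$ form a finite-dimensional representation of $\mathsf G$. Let $\mathcal X_\Lambda$ be the sum of the isotypic components of $\mathcal X$ whose types occur in it. Then $\mathcal X_\Lambda$ is finite-dimensional and contains $\mathcal K$. The entries of a field in $\mathcal X_\Lambda^\perp$ involve only eigenvalues above $\Lambda$.

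Fix $\theta$ so small that $Q_{\nu^\theta}\ge3\gamma$ on $\mathcal X_\Lambda\cap\mathcal K^\perp$ and $2(1-e^{-\theta\Lambda})/\theta\ge\Lambda$. The second condition gives $Q_{\eta\pi^\theta}\ge\eta\Lambda-\gamma$ on $\mathcal X_\Lambda^\perp$. The form of $\nu^\theta+\eta\pi^\theta$ is then at least $2\gamma$ on both subspaces, and hence on $\mathcal K^\perp$.

This estimate uses $\nu^\theta$ only through $\lambda_{\nu^\theta}$ and the restriction of its form to $\mathcal X_\Lambda$. These are finitely many integrals of continuous functions on $\mathcal M^2$. At an arbitrarily small loss, we may therefore replace $\nu^\theta$ by a weakly close invariant network with a continuous density. The total network then has a continuous density $w$.

Finally, approximate $w$ in $L^1$ by $d^2k$. To do so, cut $w$ off near the diagonal, divide by $d^2$, and approximate uniformly by a strictly positive polynomial. Then average over $\mathsf G$ and exchange. The absolute difference of two invariant densities has constant marginals. By (4), the forms thus differ in norm by at most a constant times the $L^1$ error. ∎

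### F. Finite Networks

Call a critical point of $U_s$ *nondegenerately stable* if adjacent agents have distinct states, and the Hessian is positive semidefinite with kernel equal to the tangent space of the $\mathsf G$-orbit. By the Morse–Bott lemma, such a point is a local minimizer and its orbit is asymptotically stable.

**Lemma 15.** *Some complete graph with positive weights has a nondegenerately stable critical point outside $\mathcal C$. The diagonal blocks of its Hessian are positive definite, and no nonzero field in $\mathcal K$ vanishes at all its agents.*

*Proof.* Take $\nu$ from Lemma 14. The function $d^2k\,b$ is a polynomial in $(X,Y,\xi,\zeta)$ that vanishes for $X=Y$. Separating its pure and mixed terms in $(\xi,\zeta)$ gives
$$Q_\nu(\xi)=\int\langle\xi(X),D_X\xi(X)\rangle\,dX-\iint\langle\xi(X),K(X,Y)\xi(Y)\rangle\,dX\,dY.$$
Here $K(X,Y)=\Pi_XK(X,Y)\Pi_Y$ is a self-adjoint polynomial kernel with $K(X,X)=0$. By invariance, $D_X=\alpha_h\Pi_X^h+\alpha_v\Pi_X^v$ for two constants $\alpha_h,\alpha_v$.

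Let $\mathcal P$ be the span of the horizontal and vertical parts of all fields in $\mathcal K$ and all fields $K(\cdot,Y)\zeta$. It is a finite-dimensional space of polynomial fields, and $D\mathcal P\subset\mathcal P$. Testing $Q_\nu$ on a nonzero horizontal field and a nonzero vertical field, both orthogonal to $\mathcal P$, shows that $\alpha_h,\alpha_v>0$.

By Tchakaloff's theorem [20], for any given degree there are distinct points $X_1,\dots,X_N\in\mathcal M$ and masses $m_i>0$ that integrate all polynomials of that degree exactly. Take the degree large enough for the finitely many polynomial integrands in this proof. Put
$$S_i=X_i,\qquad a_{ij}=2m_im_j\,k(X_i,X_j)\,\|X_i-X_j\|^{4-s}.$$
By (7), the Euclidean gradient of $U_s$ with respect to $S_i$ is $2m_i\lambda_\nu X_i$. This is normal to $\mathcal M$, so the configuration is critical. Its Hessian form is
$$\sum_im_i\langle\xi_i,D_{X_i}\xi_i\rangle-\sum_{i,j}m_im_j\langle\xi_i,K(X_i,X_j)\xi_j\rangle.\tag{10}$$
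The diagonal blocks $m_iD_{X_i}$ are positive definite.

Restriction to the nodes embeds $\mathcal P$ isometrically for the inner product $\sum_im_i\langle\xi_i,\zeta_i\rangle$. Decompose a perturbation as $\xi'+\xi''$, with $\xi'\in\mathcal P$ and $\xi''\perp\mathcal P$ for this inner product. All terms of (10) that contain both $K$ and $\xi''$ vanish. So does the cross term with $D$. Hence (10) equals
$$Q_\nu(\xi')+\sum_im_i\langle\xi_i'',D_{X_i}\xi_i''\rangle.$$
This is nonnegative, and it vanishes exactly when $\xi''=0$ and $\xi'\in\mathcal K$. ∎

### G. Unit Weights

The conclusions of Lemma 15 persist under small changes of the weights. To see this, apply the implicit function theorem on a slice transversal to the orbit. The resulting point is critical on $\mathcal M^N$ by invariance, and the Hessian remains positive definite on the slice.

Scale the weights into $(0,1]$. For a large prime $\ell$, put $r_{ij}=\lceil\ell a_{ij}\rceil$. Let $(S_i)_{i=1}^N$ be the perturbed critical point for the weights $r_{ij}/\ell$. Denote its Hessian by $\mathbf H$, with blocks $\mathbf H_{ij}$. As $\ell\to\infty$, these converge to the blocks of Lemma 15.

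Define a graph with unit weights on $\{1,\dots,N\}\times\mathbb F_\ell^2$ by
$$(i,x,u)\sim(j,y,v)\iff i\ne j\ \text{ and }\ u+v+xy\in\{1,\dots,r_{ij}\}\pmod\ell.$$
The bipartite graph between the groups $i$ and $j$ is $r_{ij}\ell$-regular. Let $B_{ij}$ be its biadjacency matrix divided by this degree.

We claim that $B_{ij}$ has norm at most $\ell^{-1/2}$ on vectors with mean zero. For an additive character $\chi$ of $\mathbb F_\ell$, it maps $f(y)\chi(v)$ to
$$\frac{\chi(-u)}{r_{ij}\ell}\sum_{z=1}^{r_{ij}}\chi(z)\sum_yf(y)\chi(-xy).$$
For nontrivial $\chi$, the bound follows from Parseval's identity. For trivial $\chi$ and $f$ with mean zero, the image vanishes. Distinct characters have orthogonal images, which proves the claim. In particular, the graph is connected.

Give all agents in group $i$ the state $S_i$. This configuration lies outside $\mathcal C$, and it is critical by regularity. Its Hessian has diagonal blocks $\ell^2\mathbf H_{ii}\otimes I$ and off-diagonal blocks $\ell^2\mathbf H_{ij}\otimes B_{ij}$. It preserves the perturbations that are constant in each group, and acts on them as $\ell^2\mathbf H$. On their orthogonal complement it is at least $\ell^2(c_1-c_2\ell^{-1/2})$, where $c_1>0$ and $c_2$ do not depend on $\ell$.

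For large $\ell$, the configuration is thus nondegenerately stable. It is a local minimizer outside $\mathcal C$, and its orbit attracts an open set. This completes the proof of Theorem 5(ii). ∎

## IV. Conclusions

For $p\le n-2$, the powers of the chordal distance that synchronize all connected graphs on $\mathsf{St}(p,n)$ form the interval $(0,s_*]$. The same holds on the circle and on $\mathsf{St}(2,3)$, where $s_*=1$. Setting $s=2$ recovers the theorem of [5], while the inequality $p\le\frac{2n}3-1$ of [3] is the condition $g_h(1)\le0$. For $2\le p\le n-3$, spurious minimizers appear strictly before the homotopy argument forces them. The case $p=n-1\ge3$, $s\le1$ is left open. Our proof also gives no explicit bound on the number of agents in a counterexample.
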